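\documentclass[12pt,reqno]{amsart}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hb}{\mathcal{H}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Edgeworth expansions and uniform bounds for fOU]
{Complete Edgeworth Expansions and Uniform Berry-Ess\'een Bounds of Drift
Estimation for Fractional Ornstein-Uhlenbeck Processes with $H<3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a fractional Ornstein-Uhlenbeck process with drift $\theta>0$ and Hurst
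parameter $H\in(0,\frac34)$, started at zero and observed on $[0,T]$, and put
$\tau=\theta T$. For $H<\frac12$, Chen and Gu proved the Berry-Ess\'een bound
$C_{\theta,H}/\sqrt T$ for the least squares estimator and the moment estimator
of $\theta$. We strengthen their theorem in two directions. First, for fixed
$H$, we expand the distribution functions of both estimators to every order, in
powers of $\tau^{-1/2}$, $\tau^{2H-3/2}$ and $\log\tau$, and we compute the first
non-classical term. Second, for $\tau$ above an absolute threshold, we determine
the two Kolmogorov distances to the normal law up to absolute constants. They are
$\min\{1,\tau^{-1/2}+H^{-2}\tau^{-1}+\tau^{4H-3}\}$ and
$\min\{1,H^{-1}\tau^{-1/2}+\tau^{4H-3}\}$, so normality fails when $H^2\tau$
stays bounded. For $H\le\frac12$ we show that an explicit exponential or
chi-square correction restores the rate $\tau^{-1/2}$ with an absolute constant.
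\end{abstract}

\maketitle

\section{Introduction}

Throughout, $H\in(0,\frac34)$ and $\theta>0$. We have two aims, and both concern
the Berry-Ess\'een theorem of Chen and Gu \cite{CG}. The first is to replace
their bound by an asymptotic expansion of arbitrary order. The second is to find
how the error of the normal approximation depends on $\theta$, $H$ and $T$
jointly.

Let $B^H$ be a fractional Brownian motion, $\Hb$ its Hilbert space and $I_2$ the
double Wiener-It\^o integral. The model is
\[
 \mathrm{d}X_t=-\theta X_t\dif t+\mathrm{d}B^H_t,\qquad X_0=0,\quad 0\le t\le T.
\]
Put $f_T(t,u)=e^{-\theta|t-u|}1_{\{0\le t,u\le T\}}$, $V_T=\int_0^TX_t^2\dif t$
and $a=H\Gamma(2H)$. The least squares estimator and the moment estimator of
\cite{HN,HNZ} are
\[
 \hat\theta_T=\theta-\frac{I_2(f_T)}{2V_T},\qquad
 \tilde\theta_T=\Big(\frac{V_T}{aT}\Big)^{-\frac1{2H}}.
\]
Here $\frac12I_2(f_T)$ stands for the divergence integral
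$\int_0^TX_t\dif B^H_t$. As in \cite{CG}, we study $\hat\theta_T$ as a random
variable and leave aside whether it can be computed from the data. Let
\begin{equation}\label{sigma}
 \sigma^2=\frac4\pi\sin^2(\pi H)\,\Gamma(\tfrac32-2H)\,\Gamma(\tfrac12+2H).
\end{equation}
By the reflection formula, this is the constant $\sigma_H^2$ of \cite{CG}. Write
\[
 \tau=\theta T,\qquad
 \hat Z=\sqrt{\frac{T}{\theta\sigma^2}}\,(\hat\theta_T-\theta),\qquad
 \tilde Z=\sqrt{\frac{4H^2T}{\theta\sigma^2}}\,(\tilde\theta_T-\theta).
\]
We denote by $\dK$ the Kolmogorov distance, and by $Z$ a standard normal variable
with distribution function $\Phi$.

Hu and Nualart \cite{HN} and Hu, Nualart and Zhou \cite{HNZ} proved that
$\hat Z$ and $\tilde Z$ converge in law to $Z$. For $H=\frac12$, Kim and Park
\cite{KP} showed that $\dK(\hat Z,Z)$ has exact order $T^{-1/2}$. Chen, Kuang and
Li \cite{CKL} obtained the upper rates $T^{-1/2}$ for $\frac12\le H<\frac58$ and
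$T^{4H-3}$ for $\frac58<H<\frac34$. For $H<\frac12$, Chen and Li \cite{CL}
obtained the rate $T^{-\min\{1/2,1-2H\}}$. Chen and Gu \cite{CG} then showed that
$\|f_T\|^2_{\Hb^{\otimes2}}$ has an asymptote, and deduced that for large $T$
\begin{equation}\label{CGbound}
 \dK(\hat Z,Z)+\dK(\tilde Z,Z)\le C_{\theta,H}\,T^{-1/2},\qquad 0<H<\tfrac12.
\end{equation}
The closest work that goes beyond a bound is that of Tudor and Yoshida \cite{TY}.
They found the first correction term for the moment estimator when
$\frac12<H<\frac34$.

There are also general results for multiple integrals. Two-sided bounds are given
in \cite{NP,CCL}, and \cite{CCL} applies them to the numerator of the least
squares estimator in a complex model. Edgeworth expansions of any order are given
in \cite{MPS}, with coefficients that depend on the law of the integral. These
results do not cover our two estimators, which are not multiple integrals, and
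they do not provide expansions of the coefficients in $T$. In all the works on
the Ornstein-Uhlenbeck model cited above, $H$ is fixed.

We begin with the norm of $f_T$. The notation $F(T)\sim\sum\cdots$ means that, for
every $N$, subtracting from $F$ the finitely many terms whose power of $T$ is at
least $-N$ leaves $o(T^{-N})$ as $T\to\infty$.

\begin{theorem}\label{thm:norm}
\textup{(i)} For fixed $H\in(0,\frac34)$ there are a constant $C_H$ and
polynomials $p_j$ such that
\[
 \theta^{4H}\|f_T\|^2_{\Hb^{\otimes2}}\sim 2a^2\sigma^2\tau+C_H
 +\frac{4H^2(1-2H)}{3-4H}\,\tau^{4H-2}+\sum_{j\ge1}\tau^{4H-2-j}p_j(\log\tau).
\]
\textup{(ii)} For $H\in(0,\frac12]$ and $\tau\ge1$, the difference
$\theta^{4H}\|f_T\|^2_{\Hb^{\otimes2}}-2a^2\sigma^2\tau$ is bounded by an
absolute constant.
\end{theorem}

\begin{remark}
For $H<\frac12$, the first two terms in (i) are the asymptote of \cite{CG}. For
$H>\frac12$, the term $\tau^{4H-2}$ was found in \cite[Lemma 3.8]{TY}.
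\end{remark}

Our first main result is the complete expansion of both laws. Set
\[
 \mathcal I=\{(j,k)\in\mathbb Z_{\ge0}^2:\ k\ne1,\ (j,k)\neq(0,0)\},\qquad
 \gamma_{j,k}=\frac j2+k\Big(\frac32-2H\Big).
\]

\begin{theorem}\label{thm:edge}
Fix $H\in(0,\frac34)$ and let $W$ be either $\hat Z$ or $\tilde Z$. There are
polynomials $P_{j,k}(z,\ell)$, $(j,k)\in\mathcal I$, depending only on $H$ and on
the estimator, such that for every $N$, as $\tau\to\infty$,
\[
 \sup_{z\in\R}\Big|P(W\le z)-\Phi(z)-\Phi'(z)
 \sum_{(j,k)\in\mathcal I,\ \gamma_{j,k}\le N}
 \tau^{-\gamma_{j,k}}P_{j,k}(z,\log\tau)\Big|=o(\tau^{-N}).
\]
The $P_{j,0}$ do not depend on $\ell$, and for both estimators
\[
 P_{0,2}(z,\ell)=\frac{(2H-1)\,z}{(3-4H)\,\Gamma(2H)^2\,\sigma^2}.
\]
\end{theorem}

\begin{remark}
The terms with $k=0$ form a classical Edgeworth series in $\tau^{-1/2}$. The
largest other term has order $\tau^{4H-3}$. Hence, if $8H$ is not an integer, the
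best accuracy that a series in $\tau^{-1/2}$ alone can reach is exactly
$\tau^{4H-3}$. In the range of \cite{CG} this lies between $\tau^{-3}$ and
$\tau^{-1}$. We do not claim that every term allowed by the theorem is nonzero.
\end{remark}

We now let $H$ vary with $T$. Small values of $H$ are of practical interest:
values near $0.1$ are reported for log-volatility in \cite{GJR}.

\begin{theorem}\label{thm:two}
There are absolute constants $C,\tau_0>0$ with the following property. Put
\[
 \hat R=\frac1{\sqrt\tau}+\frac1{H^2\tau}+\tau^{4H-3},\qquad
 \tilde R=\frac1{H\sqrt\tau}+\tau^{4H-3}.
\]
For all $H\in(0,\frac34)$ and all $\theta,T>0$ with $\tau\ge\tau_0$,
\begin{align*}
 C^{-1}\min\{1,\hat R\}&\le\dK(\hat Z,Z)\le C\min\{1,\hat R\},\\
 C^{-1}\min\{1,\tilde R\}&\le\dK(\tilde Z,Z)\le C\min\{1,\tilde R\}.
\end{align*}
\end{theorem}

So \eqref{CGbound} cannot hold uniformly in $H$. One correction term makes it
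uniform.

\begin{theorem}\label{thm:corr}
Let $Z$ and $\xi$ be standard normal and let $\mathcal E$ be exponential with
mean one, all independent. There is an absolute constant $C$ such that, for all
$H\in(0,\frac12]$ and all $\theta,T>0$,
\[
 \dK\Big(\frac{\hat\theta_T}{\theta},\,
 1+\frac{\sigma Z}{\sqrt\tau}+\frac{1-\mathcal E}{\tau}\Big)\le\frac C{\sqrt\tau},
 \qquad
 \dK\Big(\Big(\frac{\theta}{\tilde\theta_T}\Big)^{2H},\,
 1+\frac{\sigma Z}{\sqrt\tau}+\frac{\xi^2}{2\tau}\Big)\le\frac C{\sqrt\tau}.
\]
\end{theorem}

\begin{remark}
Let $\tau\to\infty$, with $H$ allowed to depend on $\tau$.
\begin{enumerate}
\item By Theorem \ref{thm:two}, each of $\hat Z$ and $\tilde Z$ converges in law
to $Z$ if and only if $H^2\tau\to\infty$ and $(3-4H)\log\tau\to\infty$.
\item Within $H\le\frac58$, we have $\dK(\hat Z,Z)=O(\tau^{-1/2})$ exactly when
$H\tau^{1/4}$ stays away from zero. For $\tilde Z$ the condition is that $H$
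itself stays away from zero.
\item As $H\to0$, $\sigma/H\to\sqrt2\pi$. If $H\sqrt\tau\to h\in(0,\infty)$,
Theorem \ref{thm:corr} gives the limit laws $Z+(1-\mathcal E)/(\sqrt2\pi h)$ for
$\hat Z$ and $Z-\xi^2/(2\sqrt2\pi h)$ for $\tilde Z$. If $H\sqrt\tau\to0$, then
$T(\hat\theta_T-\theta)$ converges in law to $1-\mathcal E$.
\end{enumerate}
\end{remark}

Theorems \ref{thm:norm}(i) and \ref{thm:edge} rest on the following expansion of
all cumulants. See \cite{GST} for a survey of approximations to the related
Toeplitz traces.

\begin{proposition}\label{prop:cum}
Let $\theta=1$, and fix $H\in(0,\frac34)$ and $m\ge2$. Uniformly in $c\in[0,2]$,
the $m$-th cumulant of $V_T+\frac c2X_T^2$ has the expansion
\[
 \mathsf a_mT+\mathsf b_m(c)
 +\sum_{k=2}^m\sum_{j\ge0}T^{k(2H-1)-j}\,p_{m,k,j}(c,\log T),
\]
where $\mathsf a_m$ is a constant and $\mathsf b_m$, $p_{m,k,j}$ are polynomials.
Moreover $\mathsf a_2=a^2\sigma^2$ and $p_{2,2,0}=2H^2(1-2H)/(3-4H)$.
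\end{proposition}

Our proofs use no formula for the inner product of $\Hb$. We rewrite each
distribution function as a tail probability of a Gaussian quadratic form, a
classical device for autoregressions (see \cite{Ph}). For Proposition
\ref{prop:cum} we borrow two tools from the analysis of Feynman integrals, Hepp's
sectors \cite{Hepp} and the Mellin transform \cite{BL}. For the uniform results
we split the quadratic form into a stationary part and a boundary part of finite
rank. When $H$ is small, the eigenvalues of the stationary part are $O(H)$, while
each endpoint of $[0,T]$ can contribute an eigenvalue of order one. These
eigenvalues produce the corrections in Theorem \ref{thm:corr}.

Section \ref{sec:prep} contains the reduction to quadratic forms and two
comparison lemmas. The theorems are proved in Section \ref{sec:main}. The
appendix, Section \ref{sec:app}, contains the estimates of the cumulants and the
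proof of Proposition \ref{prop:cum}. The constants in $\lesssim$, $\asymp$ and
$O(\cdot)$ are absolute, except where we say that $H$ is fixed.

\section{Preparation and two comparison lemmas}\label{sec:prep}

\subsection{Preparation}
By self-similarity, $\theta^{4H}\|f_T\|^2_{\Hb^{\otimes2}}$ and the laws of
$\hat\theta_T/\theta$ and $\tilde\theta_T/\theta$ depend only on $H$ and $\tau$.
\emph{From now on $\theta=1$ and $\tau=T\ge1$.} Put
\[
 \beta=3-4H,\quad s=a\sigma\sqrt T,\quad \delta=\frac\sigma{\sqrt T},\quad
 \delta'=\frac{\delta}{2H},\quad \eps=\frac1{H^2T}+T^{-\beta}.
\]
Then $a\asymp1$, $\sigma^2\asymp H^2/\beta$ and $s^2\asymp H^2T/\beta$.

Extend $B^H$ to $\R$ and let
$Y_t=\int_0^\infty e^{-u}(B^H_t-B^H_{t-u})\dif u$ be the stationary solution, so
that $X_t=Y_t-e^{-t}Y_0$. Let $L$ have density $\frac12e^{-|x|}$. The covariance
of $Y$ is
\begin{equation}\label{cov}
 r(t)=\frac12\big(\E|t+L|^{2H}-|t|^{2H}\big)=\frac1{2\pi}\int_\R e^{itu}g(u)\dif u,
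 \qquad g(u)=\frac{g_0|u|^{1-2H}}{1+u^2},
\end{equation}
where $g_0=2a\sin(\pi H)$. The first formula follows directly from the covariance
of $B^H$. The second is the spectral representation in \cite{CKM}. Parseval's
identity and the beta integral give
\begin{equation}\label{ints}
 r(0)=a,\qquad 4\int_0^\infty r(t)^2\dif t=a^2\sigma^2,\qquad
 \int_0^\infty e^{-t}r(t)\dif t=aH.
\end{equation}
With $\omega=\int_0^Te^{-2t}\dif t$, it follows that
\begin{equation}\label{bias}
 b:=\E V_T-aT=a\omega-2\int_0^Te^{-t}r(t)\dif t=\frac a2(1-4H)+O(e^{-T}).
\end{equation}

We regard symmetric kernels as operators on the Gaussian space of $B^H$, so that
$I_2(\zeta\otimes\zeta)=\zeta^2-\E\zeta^2$. We write $\|\cdot\|$ for the operator
norm and $\|\cdot\|_1$ for the trace norm. If a symmetric trace class operator
$B$ has eigenvalues $\lambda_j$, then $I_2(B)=\sum_j\lambda_j(\xi_j^2-1)$ with
independent standard normal $\xi_j$. For $m\ge2$ its $m$-th cumulant is
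$2^{m-1}(m-1)!\tr B^m$. For $c\ge0$ define
\[
 A=\int_0^TY_t\otimes Y_t\dif t,\qquad
 A_c=\int_0^TX_t\otimes X_t\dif t+\frac c2X_T\otimes X_T.
\]
The nonzero eigenvalues of $A$ and $A_0$ are those of the covariance operators of
$Y$ and $X$ on $L^2[0,T]$. Put $U=\int_0^Te^{-t}Y_t\dif t$ and
$\eta=Y_0-U/\omega$. Completing a square gives
\begin{equation}\label{D}
 D_c:=A_c-A=\omega\,\eta\otimes\eta+\frac c2X_T\otimes X_T-\frac1\omega U\otimes U,
 \qquad\text{and}\qquad \frac{\E U^2}{\omega}\le\|A\|.
\end{equation}

Since $X_t=\int_0^te^{u-t}\dif B^H_u$, the kernel of $A_0$ is
$\frac12(e^{-|t-u|}-e^{t+u-2T})$ on $[0,T]^2$, and the kernel of $A_1$ is
$\frac12f_T$. Also $V_T=I_2(A_0)+aT+b$ and $A_1-(1-x)A_0=xA_{1/x}$. Hence, for
$x>0$,
\begin{equation}\label{events}
\begin{split}
 \{\hat\theta_T\le x\}&=\{I_2(A_{1/x})\ge(x^{-1}-1)(aT+b)\},\\
 \{\tilde\theta_T\le x\}&=\{I_2(A_0)\ge aT(x^{-2H}-1)-b\}.
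\end{split}
\end{equation}
Let $F_c=I_2(A_c)/s$, with variance $v_c$ and cumulants $\kappa_{m,c}$. When
$\delta|z|$ and $\delta'|z|$ are at most $\frac12$, \eqref{events} becomes
\begin{align}
 P(\hat Z\le z)&=P(F_c\ge w),& c&=\frac1{1+\delta z},&
 w&=-cz\Big(1+\frac b{aT}\Big),\label{w1}\\
 P(\tilde Z\le z)&=P(F_c\ge w),& c&=0,&
 w&=\frac{(1+\delta'z)^{-2H}-1}{2H\delta'}-\frac bs.\label{w2}
\end{align}

We shall use the following \emph{monotonicity argument} three times. Suppose a
distribution function is within $e$ of a function $\Psi$ on $[z_1,z_2]$, and that
$|\Psi|\le e$ on $(-\infty,z_1]$ and $|1-\Psi|\le e$ on $[z_2,\infty)$. Then it
is within $3e$ of $\Psi$ on $\R$.

\subsection{Two comparison lemmas}
The characteristic function $\phi_B$ of $I_2(B)$ has modulus
$\prod_j(1+4\lambda_j^2u^2)^{-1/4}$. For any family with $|\lambda_j|\le\Lambda$,
concavity of the logarithm gives
\begin{equation}\label{decay}
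 \prod_j(1+4\lambda_j^2u^2)^{-1/4}
 \le(1+4\Lambda^2u^2)^{-\sum_j\lambda_j^2/(4\Lambda^2)}.
\end{equation}
We also use Esseen's smoothing inequality with infinite cutoff. It bounds the
uniform distance between a distribution function and a function of bounded
variation, with bounded derivative and the same limits at $\pm\infty$, by
$\frac1\pi\int|\phi(u)-\psi(u)||u|^{-1}\dif u$. Here $\phi$ and $\psi$ are their
Fourier-Stieltjes transforms.

The first lemma is the classical Fourier argument in the form we need; compare
\cite{MPS}.

\begin{lemma}\label{lem:edge}
Let $I_2(B)$ have variance $v$ and cumulants $\kappa_m$, and put
$\mu=|v-1|+\sqrt{\kappa_4}$. For $n\ge1$ let $\Psi_n$ vanish at $-\infty$ and
have Fourier-Stieltjes transform
\[
 e^{-u^2/2}\sum_{l=0}^n\frac{p(u)^l}{l!},\qquad
 p(u)=\frac{v-1}2(iu)^2+\sum_{m=3}^{2n+1}\frac{\kappa_m}{m!}(iu)^m.
\]
There are $\mu_n,C_n>0$, depending only on $n$, such that $\mu\le\mu_n$ implies
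\[
 \sup_w|P(I_2(B)\le w)-\Psi_n(w)|\le C_n\mu^{n+1}.
\]
In particular, if $\mu\le\mu_1$, then $|\kappa_3|\lesssim\mu$ and
\begin{equation}\label{oneterm}
 P(I_2(B)\ge w)=\Phi(-w)
 +\Phi'(w)\Big[\frac{v-1}2w+\frac{\kappa_3}6(w^2-1)\Big]+O(\mu^2).
\end{equation}
\end{lemma}

\begin{proof}
Constants here depend on $n$. Let $\mu\le\frac12$. From
$\kappa_4=48\sum\lambda_j^4$ we get $|\lambda_j|\le\sqrt\mu$ and
$|\kappa_m|\le C\mu^{m/2}$ for $4\le m\le2n+2$. The Cauchy-Schwarz inequality
gives $|\kappa_3|\le C\mu$. Write $\phi_B(u)=e^{-u^2/2+q(u)}$, where
\[
 q(u)=\frac{u^2}2-\sum_j\Big(\frac12\log(1-2iu\lambda_j)+iu\lambda_j\Big).
\]
By Taylor's formula, $|q-p|\le C\mu^{n+1}u^{2n+2}$ for all real $u$. Thus
$|p|+|q|\le C\mu u^2(1+|u|)^{2n}$. Since
$|e^q-\sum_{l\le n}q^l/l!|\le|q|^{n+1}\max\{1,|e^q|\}$, the two transforms differ
by at most
\[
 C\mu^{n+1}u^2(1+|u|)^{K}\max\{e^{-u^2/2},|\phi_B(u)|\}
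\]
for some $K=K(n)$. We have $\sum\lambda_j^2\ge\frac14$. If $\mu_n$ is small,
\eqref{decay} with $\Lambda=\sqrt{\mu_n}$ gives
$|\phi_B(u)|\le C(1+|u|)^{-K-3}$. Now apply the smoothing inequality.
\end{proof}

The second lemma allows a few eigenvalues to be arbitrarily large.

\begin{lemma}\label{lem:pert}
Let $B\ge0$ be of trace class, with $\tr B^2\ge\frac14$ and $\|B\|\le\frac1{10}$.
Let $B_0,B_1$ be symmetric, and let $B_0-B$ and $B_1-B$ have rank at most $6$.
Then
\[
 \dK(I_2(B_0),I_2(B_1))\lesssim\|B_1-B_0\|_1.
\]
\end{lemma}

\begin{proof}
Put $B_t=B_0+t(B_1-B_0)$. Then $B_t-B$ has rank at most $12$. By Weyl's
inequality, the $j$-th largest eigenvalue of $B_t$ is at least the $(j+12)$-th
largest eigenvalue of $B$. So \eqref{decay} gives
$|\phi_{B_t}(u)|\le(1+u^2/25)^{-3}$. For a unit vector $\zeta$, diagonalizing
$B_t$ shows that
\[
 \E\big[\zeta^2e^{iuI_2(B_t)}\big]
 =\phi_{B_t}(u)\,\langle(1-2iuB_t)^{-1}\zeta,\zeta\rangle,
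\]
and the last factor has modulus at most one. Using the spectral decomposition of
$B_1-B_0$, we get
\[
 |\partial_t\phi_{B_t}(u)|=\big|u\,\E[I_2(B_1-B_0)e^{iuI_2(B_t)}]\big|
 \le2|u|\,\|B_1-B_0\|_1|\phi_{B_t}(u)|.
\]
Integrate over $t\in[0,1]$ and apply the smoothing inequality.
\end{proof}

\section{Proofs of the main theorems}\label{sec:main}

\begin{proof}[\bf Proof of Theorem \ref{thm:norm}]
The kernel of $A_1$ is $\frac12f_T$, so
\[
 \|f_T\|^2_{\Hb^{\otimes2}}=2\operatorname{Var}(V_T+\tfrac12X_T^2)=2s^2v_1.
\]
Part (i) is Proposition \ref{prop:cum} with $m=2$ and $c=1$. For $H\le\frac12$,
Lemma \ref{lem:unif}(b) gives $s^2|v_1-1|\lesssim s^2\eps\lesssim1$, which is (ii).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:edge}]
Here $H$ is fixed. Call a quantity \emph{admissible} if, uniformly in
$|z|\le\log T$, it has an expansion
$\sum_{\mathcal I}T^{-\gamma_{j,k}}q_{j,k}(z,\log T)$, where the $q_{j,k}$ are
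polynomials and the $q_{j,0}$ depend on $z$ only. The set $\mathcal I$ is closed
under addition. So admissibility is preserved by sums, by products, and by
multiplication by polynomials in $z$.

\textbf{Step 1.} Let $(c,w)$ be as in \eqref{w1} or \eqref{w2}. By \eqref{bias}
and Taylor's formula, $w+z$ is admissible, and so is $c-1$ in the case
\eqref{w1}. Only indices $(j,0)$ occur in them.

Next divide the expansion in Proposition \ref{prop:cum} by $s^m$. The resulting
powers are $T^{1-m/2}$, $T^{-m/2}$ and
\[
 T^{k(2H-1)-j-m/2}=T^{-\gamma_{m-k+2j,\,k}},\qquad 2\le k\le m,\quad j\ge0.
\]
Since $\mathsf a_2T=s^2$, the quantities $v_c-1$ and $\kappa_{m,c}$, $m\ge3$, are
admissible. Every index $(j,k)$ occurring in $\kappa_{m,c}$ has $j+k\ge m-2$.

\textbf{Step 2.} Apply Lemma \ref{lem:edge} to $F_c$. By Lemma
\ref{lem:unif}(b),(d) we have $\mu\lesssim\sqrt\eps$, and $\eps$ decays like a
power of $T$. So, for $n$ large enough,
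\[
 P(W\le z)=1-\Psi_n(w)+o(T^{-N})\qquad\text{uniformly in }|z|\le\log T.
\]
The function $\Psi_n-\Phi$ is a finite linear combination of derivatives of
$\Phi$. Its coefficients are polynomials without constant term in $v_c-1$ and the
$\kappa_{m,c}$, so they are admissible. Expand $\Phi$ and these derivatives about
$-z$, in powers of $w+z$. All derivatives of $\Phi$ are bounded, and each is
$\Phi'$ times a polynomial. This gives the stated expansion for $|z|\le\log T$,
and the monotonicity argument extends it to $\R$. Increasing $n$ only adds terms
with $j+k>n$, so the $P_{j,k}$ do not depend on $N$.

\textbf{Step 3.} The index $(0,2)$ is not a sum of two elements of $\mathcal I$.
In Step 1 it occurs only in $v_c-1$, with coefficient $p_{2,2,0}/(a^2\sigma^2)$.
By \eqref{oneterm} at $w=-z$, we obtain $P_{0,2}=-zp_{2,2,0}/(2a^2\sigma^2)$,
which is the stated value.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:corr}]
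We may assume that $T$ exceeds any given absolute constant. Since $H\le\frac12$,
we have $s\asymp H\sqrt T$. Lemma \ref{lem:unif} gives $\|A\|\lesssim H$ and
$2\tr A^2/s^2=1+O(T^{-1})$. So Lemma \ref{lem:pert} applies with $B=A/s$, and
\eqref{oneterm} gives $\dK(I_2(A),sZ)\lesssim T^{-1/2}$.

\textbf{Step 1. Separating the boundary part.} Let $c\in[0,2]$ and let $\Pi$ be
the orthogonal projection onto the span of $\eta$ and $X_T$. Put
\[
 A'=(1-\Pi)A(1-\Pi),\qquad K_c=\omega\,\eta\otimes\eta+\frac c2X_T\otimes X_T.
\]
The operator $A'-A$ has rank at most $4$ and trace norm $O(H)$. By \eqref{D},
also $\|A_c-A'-K_c\|_1\lesssim H$. Lemma \ref{lem:pert} yields
\[
 \dK\big(I_2(A_c),I_2(A')+I_2(K_c)\big)+\dK\big(I_2(A'),I_2(A)\big)
 \lesssim H/s\lesssim T^{-1/2}.
\]
The variables $I_2(A')$ and $I_2(K_c)$ are independent. Hence, with $Z,\xi_1,\xi_2$
independent,
\begin{equation}\label{split}
 \dK\big(I_2(A_c),\ sZ+\nu_1(\xi_1^2-1)+\nu_2(\xi_2^2-1)\big)\lesssim T^{-1/2},
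\end{equation}
where $\nu_1,\nu_2$ are the eigenvalues of the Gram matrix of $\sqrt\omega\,\eta$
and $\sqrt{c/2}\,X_T$.

By \eqref{ints} and the Cauchy-Schwarz inequality, $\E[UY_t]=O(H)$ for every $t$.
Also $\E U^2=O(H)$ by \eqref{D}, and $r(T)=O(H)$ by Lemma \ref{lem:cov}(a). So the
Gram matrix is $\operatorname{diag}(\frac a2,\frac{ca}2)+O(H+e^{-T})$. After
relabelling,
\begin{equation}\label{nu}
 \nu_1=\frac a2+O(H+e^{-T}),\qquad \nu_2=\frac{ca}2+O(H+e^{-T}).
\end{equation}

\textbf{Step 2. Stability of the model.} Put
$G_n=sZ+\frac a2\sum_{i\le n}(\xi_i^2-1)$ for $n=1,2$. If $\Delta$ is a function
of $(\xi_1,\xi_2)$ with $\E\Delta^2\le d^2$, then
\begin{equation}\label{stab}
 \dK(G_1+\Delta,G_1)\lesssim\min\{d/s,\,d^{2/5}\},\qquad
 \dK(G_2+\Delta,G_2)\lesssim\min\{d/s,\,d^{2/3}\}.
\end{equation}
The bound $d/s$ follows by conditioning on $(\xi_1,\xi_2)$. For the other bounds,
note that the distance is at most $\sup_wP(|G_n-w|\le t)+d^2/t^2$ for every
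$t>0$. Conditioning on $Z$ shows that the supremum is $O(\sqrt t)$ for $n=1$ and
$O(t)$ for $n=2$. Take $t=d^{4/5}$ and $t=d^{2/3}$ respectively.

\textbf{Step 3. The moment estimator.} We have
$aT(\tilde\theta_T^{-2H}-1)=I_2(A_0)+b$. By \eqref{bias}, \eqref{split} and
\eqref{nu}, this is within Kolmogorov distance $O(T^{-1/2})$ of
$G_1+\frac a2+\Delta$, with $d\lesssim H+e^{-T}$. If $H\ge e^{-T}$, then
$d/s\lesssim T^{-1/2}$. Otherwise $d^{2/5}\lesssim T^{-1/2}$. So $\Delta$ can be
removed by \eqref{stab}. Since $(G_1+\frac a2)/(aT)=\delta Z+\xi_1^2/(2T)$, the
second inequality of the theorem follows.

\textbf{Step 4. The least squares estimator.} Put
\[
 \mathcal E=\frac{\xi_1^2+\xi_2^2}2,\qquad
 M=\frac{G_2}{aT}=\delta Z+\frac{\mathcal E-1}T,\qquad y_0=(1+s)T^{-3/4}.
\]
Then $y_0\lesssim T^{-1/4}$, so we may assume $y_0\le\frac12$. Let $|x-1|\le y_0$
and $y=x^{-1}-1$. By \eqref{events}, \eqref{split} and \eqref{nu},
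\[
 P(\hat\theta_T\le x)=P\big(I_2(A_{1+y})-yb\ge aTy\big)
 =P(G_2+\Delta\ge aTy)+O(T^{-1/2}),
\]
with $d\lesssim H+y_0$. If $s\ge T^{-1/4}$, then $d/s\lesssim T^{-1/2}$.
Otherwise $H\lesssim T^{-3/4}$, and then $d^{2/3}\lesssim T^{-1/2}$. In both
cases \eqref{stab} gives $P(\hat\theta_T\le x)=P(M\ge y)+O(T^{-1/2})$.

It remains to replace $y$ by $1-x$. Write the two summands of $M$ as $M_1,M_2$,
where $M_1$ has the larger standard deviation $\varsigma$. Then
$\varsigma\lesssim(1+s)/T\lesssim T^{-1/2}$. The densities $p_M$ of $M$ and $p_1$
of $M_1$ satisfy
\[
 t^2p_M(t)=t^2\,\E p_1(t-M_2)\le2\sup_uu^2p_1(u)+2\,\E M_2^2\,\sup p_1
 \lesssim\varsigma.
\]
The interval between $y$ and $1-x$ has length $(1-x)^2/x$, and its points have
modulus at least $|1-x|/2$. So $M$ falls in it with probability $O(T^{-1/2})$.
Therefore
\[
 P(\hat\theta_T\le x)=P(1-M\le x)+O(T^{-1/2})\qquad\text{for }|x-1|\le y_0.
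\]
Chebyshev's inequality gives $P(|M|\ge y_0)\lesssim T^{-1/2}$. The monotonicity
argument and the symmetry of $Z$ finish the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:two}]
In Steps 1--3 we assume $\eps\le\eps_0$, where $\eps_0$ is a small absolute
constant. Then $T\ge1/\eps_0$ and $1/\beta\le\log T$. Hence
$\delta'\asymp(\beta T)^{-1/2}\lesssim(T^{-1}\log T)^{1/2}$. Treating
$\beta\ge\frac14$ and $\beta<\frac14$ separately, we get
\[
 \delta\lesssim\delta'\lesssim\hat R=T^{-1/2}+\eps\lesssim\tilde R\lesssim\sqrt\eps,
 \qquad s^{-1}\lesssim\tilde R.
\]

\textbf{Step 1. An expansion that is uniform in $H$.} Let $|z|\le\log T$. By
Lemma \ref{lem:unif}(a),(b), we may apply Lemma \ref{lem:pert} with $B=A_1/s$. It
shows that replacing $F_c$ by $F_1$ in \eqref{w1} costs
$O(\delta|z|/s)=O(T^{-1}\log T)$. The thresholds in \eqref{w1} and \eqref{w2}
are, respectively,
\begin{align*}
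 w&=-z+\delta z^2+O\big((\delta^2+T^{-1})(1+|z|^3)\big),\\
 w&=-z+(H+\tfrac12)\delta'z^2-b/s+O(\delta'^2|z|^3).
\end{align*}
In both cases $|w+z|\le1$. By Lemma \ref{lem:unif}(b),(d), the error in
\eqref{oneterm} is $O(\sqrt\eps\,\hat R)$. Expand \eqref{oneterm} about $w=-z$;
the Gaussian factor absorbs the powers of $z$ in the remainders. Note also that
$T^{-1}\log T\lesssim\eps^{1/4}\hat R$. With the monotonicity argument we obtain,
uniformly in $z\in\R$,
\begin{equation}\label{unifexp}
\begin{split}
 P(\hat Z\le z)-\Phi(z)&=\Phi'(z)\hat q(z)+O(\eps^{1/4}\hat R),\\
 P(\tilde Z\le z)-\Phi(z)&=\Phi'(z)\tilde q(z)+O(\eps^{1/4}\tilde R),
\end{split}
\end{equation}
where
\begin{align*}
 \hat q(z)&=\frac{\kappa_{3,1}}6(z^2-1)-\frac{v_1-1}2z-\delta z^2,\\
 \tilde q(z)&=\frac{\kappa_{3,0}}6(z^2-1)-\frac{v_0-1}2z
 -\Big(H+\frac12\Big)\delta'z^2+\frac bs.
\end{align*}
For a polynomial $q$ of degree at most two, $\sup|\Phi'q|$ is comparable to the
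largest modulus $\|q\|$ of its coefficients. (A similar separation of
coefficients is used in \cite{CCL}.) Lemma \ref{lem:unif} gives
$\|\hat q\|\lesssim\hat R$ and $\|\tilde q\|\lesssim\tilde R$. We now prove the
reverse inequalities. Once $\eps_0$ is small enough, they and \eqref{unifexp}
settle the case $\eps\le\eps_0$.

\textbf{Step 2. Lower bound for $\hat q$.} If $H\ge\frac58$, then
$\hat R\asymp\tilde R\asymp T^{-\beta}$. By Lemma \ref{lem:unif}(c), the linear
coefficients of both $\hat q$ and $\tilde q$ have this order.

Let $H\le\frac58$. By Lemma \ref{lem:unif}(e), the constant coefficient gives
$\|\hat q\|\gtrsim T^{-1/2}\ge T^{-\beta}$. If $H\ge H_0$, this also dominates
$(H^2T)^{-1}$. If $H\le H_0$, the linear coefficient does so, by Lemma
\ref{lem:unif}(c).

\textbf{Step 3. Lower bound for $\tilde q$ when $H\le\frac58$.} Now
$\tilde R\asymp1/s$. The constant and quadratic coefficients of $s\tilde q$ are
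\[
 q_0=b-\frac{s\kappa_{3,0}}6,\qquad
 q_2=\frac{s\kappa_{3,0}}6-\frac{2H+1}{4H}a\sigma^2,
\]
and we need $|q_0|+|q_2|\gtrsim1$. For $\frac14\le H\le\frac58$, \eqref{bias} and
Lemma \ref{lem:unif}(e) give $-q_0\gtrsim1$.

Let $H\le\frac14$. Then $|u|^{1-2H}\le\max\{|u|,|u|^{1/2}\}$, so
$\|A\|\le\sup g\le g_0/\sqrt2$. By Lemma \ref{lem:unif}(a),(b),
$\tr A_0^3=\tr A^3+O(1)$ and $\tr A^2\le s^2/2$. Hence
\[
 \frac{s\kappa_{3,0}}6=\frac{4\tr A_0^3}{3s^2}\le\frac{\sqrt2}3g_0+O(\eps).
\]
By log-convexity, the product of the two gamma factors in \eqref{sigma} is at
least $\Gamma(1)^2=1$. Since $\sin(\pi H)\ge\pi H(1-H/2)$ for $H\le\frac14$,
\[
 \frac{2H+1}{4H}a\sigma^2\ge(2H+1)\frac{\sin(\pi H)}{\pi H}\cdot\frac{g_0}2
 \ge\frac{g_0}2.
\]
As $\sqrt2/3<1/2$ and $g_0\asymp H$, we conclude that $H\lesssim|q_2|+\eps$. On
the other hand, \eqref{bias} gives $q_0+q_2=\frac a2+O(H+e^{-T})$. Together these
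imply $1\lesssim|q_0|+|q_2|+\eps$, which suffices.

\textbf{Step 4. The case $\eps>\eps_0$.} Now $\eps_0$ is fixed and
$\hat R,\tilde R\gtrsim1$, so the upper bounds are trivial. We must show that
both distances are $\gtrsim1$ for $T\ge\tau_0$. At least one of the following two
cases occurs.

\emph{Case $H^2T\le2/\eps_0$.} For large $T$ we have $H\le\frac12$ and
$(\sigma\sqrt T)^{-1}\ge\lambda$, with $\lambda>0$ absolute. Fix $z>0$. For large
$T$ we have $\delta'z\le\frac12$, and then $(1-\delta'z)^{-2H}\le1+2\delta z$.
Theorem \ref{thm:corr} gives
\begin{align*}
 P(\hat Z\le-z)&\ge\tfrac12e^{-1-z/\lambda}-O(T^{-1/2}),\\
 P(\tilde Z\le-z)&\ge\tfrac12P(\xi^2\ge4z/\lambda)-O(T^{-1/2}).
\end{align*}
Choose $z$ so large that both main terms exceed $3\Phi(-z)$. For large $T$, both
distances are then at least $\Phi(-z)$.

\emph{Case $T^{-\beta}\ge\eps_0/2$.} For large $T$ we have $H\ge\frac58$. By
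Lemma \ref{lem:unif}(c), $v_c\le v_*$ for all $c\in[0,2]$, with an absolute
$v_*\in(0,1)$. Also $\tr A_c^2\lesssim T\log T$, because
$r(t)^2\lesssim(1+|t|)^{-1}$ and $\|D_c\|_1\lesssim1$. Put
$\sigma_*=\min\{\sigma,T^{1/4}\}$ and $s_*=a\sigma_*\sqrt T$. For large $T$ it
follows that $2\tr A_c^2\le v_*s_*^2$.

For $t\ge0$ we have $\E e^{-t(\xi^2-1)}\le e^{t^2}$. Since $A_c\ge0$, Chernoff's
bound gives $P(I_2(A_c)\le-ts_*)\le e^{-t^2/(2v_*)}$. Fix $z>0$, and use
\eqref{events} with $x=1+z\sigma_*/\sqrt T$ and $x=1+z\sigma_*/(2H\sqrt T)$
respectively. Because $\sigma_*\le\sigma$, we get
\[
 \max\{P(\hat Z>z),P(\tilde Z>z)\}\le\exp\Big(-\frac{z^2+o(1)}{2v_*}\Big)
\]
as $T\to\infty$, uniformly in $H$. Choose $z$ with
$e^{-z^2/(2v_*)}\le\frac13\Phi(-z)$. For large $T$, both distances are then at
least $\frac12\Phi(-z)$.
\end{proof}

\section{Appendix: asymptotic analysis of the cumulants}\label{sec:app}

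The asymptotic series of $r$ for fixed $H$ is due to \cite{CKM}. We need a uniform
version and a differentiable version.

\begin{lemma}\label{lem:cov}
\textup{(a)} For $t\ge1$, $|r(t)-H(2H-1)t^{2H-2}|\lesssim Ht^{2H-4}$.

\textup{(b)} For fixed $H$ there is $\psi\in C^\infty[0,1]$ such that
$r(t)=t^{2H-2}\psi(1/t)$ for $t\ge1$. Each function $(t\partial_t)^lr$ is bounded
on $(0,\infty)$.
\end{lemma}

\begin{proof}
(a) Put $h(y)=\frac12(|1+y|^{2H}+|1-y|^{2H})-1-H(2H-1)y^2$. By \eqref{cov} and
$\E L^2=2$, the difference in (a) equals $\frac12t^{2H}\E h(L/t)$. Use Taylor's
formula for $|y|\le\frac12$, and $|x^{2H}-1|\le2H|\log x|\max\{1,x^{3/2}\}$
elsewhere. This gives
\[
 |h(y)|\lesssim Hy^4+H\big|\log|1-|y||\big|\,1_{\{1/2\le|y|\le2\}}.
\]
Hence $\E|h(L/t)|\lesssim H(t^{-4}+te^{-t/2})\lesssim Ht^{-4}$.

(b) Write $|1+y|^{2H}=h_1(y)+h_2(y)$, where $h_1$ is smooth with derivatives of
polynomial growth, and $h_2$ is bounded and supported in $[-\frac32,-\frac12]$.
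Then $\E h_1(xL)$ is smooth in $x$. The function
$\E h_2(xL)=\frac1{2x}\int h_2(y)e^{-|y|/x}\dif y$ is smooth on $[0,1]$ and
vanishes to infinite order at $0$. Thus $\E|1+xL|^{2H}$ is smooth on $[0,1]$, with
value $1$ and derivative $0$ at $x=0$. Take
$\psi(x)=(\E|1+xL|^{2H}-1)/(2x^2)$. This also proves the last claim for $t\ge1$.
For $t\le1$, differentiate
\[
 \E|t+L|^{2H}=\frac12t^{1+2H}\int_\R|1+y|^{2H}e^{-t|y|}\dif y.
\]
Applying $(t\partial_t)^l$ gives $\E[|t+L|^{2H}Q_l(|L|)]$ with a polynomial $Q_l$,
and this is bounded.
\end{proof}

\begin{lemma}\label{lem:unif}
There are absolute constants $H_0\in(0,\frac14)$ and $T_0$ such that the following
hold for all $H\in(0,\frac34)$, $T\ge1$ and $c\in[0,2]$.
\begin{enumerate}
\item[(a)] $\|A\|\lesssim H(1+T^{2H-1})$, $\|D_c\|_1\lesssim1$ and
$\|A_c\|\lesssim s\sqrt\eps$.
\item[(b)] $2\tr A^2=s^2(1-\rho)$ with $0\le\rho\lesssim T^{-1}+T^{-\beta}$, and
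$|v_c-1|\lesssim\eps$.
\item[(c)] Let $T\ge T_0$. If $H\ge\frac58$, then $1-v_c\gtrsim T^{-\beta}$. If
$H\le H_0$, then $v_1-1\gtrsim(H^2T)^{-1}$.
\item[(d)] If $\eps\le1$, then $\kappa_{3,c}\lesssim T^{-1/2}+\eps$ and
$\kappa_{4,c}\lesssim\sqrt\eps\,\kappa_{3,c}\lesssim\eps$.
\item[(e)] If $H\le\frac58$, then $\kappa_{3,c}\gtrsim T^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\int_0^1r^2\lesssim H^2$. This follows from \eqref{ints} if
$H\le\frac12$, and from $|r|\le a$ otherwise. On $[1,\infty)$ we use Lemma
\ref{lem:cov}(a).

(a) Schur's test gives $\|A\|\le2\int_0^T|r|\lesssim H(1+T^{2H-1})$. The variables
$\eta$, $X_T$ and $U$ have bounded variances, so $\|D_c\|_1\lesssim1$ by
\eqref{D}. The third bound follows from $1+T^{2H-1}\lesssim H\sqrt{T\eps}$.

(b) By \eqref{ints},
\begin{equation}\label{trA2}
 2\tr A^2=4\int_0^T(T-t)r(t)^2\dif t=s^2-4\int_0^\infty(t\wedge T)\,r(t)^2\dif t.
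\end{equation}
Since $(2H-1)^2\int_1^Tt^{4H-3}\dif t\le|T^{4H-2}-1|$, the last integral in
\eqref{trA2} is $O(H^2(1+T^{4H-2}/\beta))$. This gives the bound on $\rho$. By (a),
$|\tr AD_c|\lesssim\|A\|\lesssim s^2\sqrt{\eps/T}$. Therefore
\begin{equation}\label{vc}
 v_c-1=-\rho+\frac{2\tr D_c^2}{s^2}+O\big(\sqrt{\eps/T}\big),
\end{equation}
and each term on the right is $O(\eps)$.

(c) Let $H\ge\frac58$. Then $r(t)\gtrsim t^{2H-2}$ for $t\ge T_0$, so
$\rho\ge4s^{-2}T\int_T^\infty r^2\gtrsim T^{-\beta}$. Since $\beta\le\frac12$, the
other two terms of \eqref{vc} are $O(T^{-\beta-1/4})$.

For small $H$, testing \eqref{D} on $X_T$ gives
$\|D_1\|\ge\frac12\E X_T^2-\|A\|\gtrsim1$. So the middle term of \eqref{vc} with
$c=1$ is $\gtrsim(H^2T)^{-1}$, while the other two are $O((HT)^{-1})$.

(d) As in \cite{BBNP}, Young's inequality gives
$\tr A^3\le T(\int_{-T}^T|r|^{3/2})^2$. We have
$\int_1^Tt^{3H-3}\dif t\lesssim1+T^{2H-5/4}$. Indeed the integral is bounded for
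$H\le0.65$, and otherwise we use $t^{3H-3}\le t^{2H-9/4}$. So
$\tr A^3\lesssim H^3T(1+T^{4H-5/2})$. The triangle inequality for the Schatten
$3$-norm gives $\tr A_c^3\lesssim\tr A^3+1$. Hence
$\kappa_{3,c}\lesssim T^{-1/2}+T^{-\beta}+\eps^{3/2}$. Finally,
$\tr A_c^4\le\|A_c\|\tr A_c^3$.

(e) Fix a unit vector $e_0\in L^2[0,1]$ orthogonal to $e^{-t}$, and let
$e_j=e_0(\cdot-j)$ for $0\le j<\lfloor T\rfloor$. These functions are orthonormal,
and $\int e_jX=\int e_jY$. The variance of this integral is
$\frac1{2\pi}\int g\,|\widehat{e_0}|^2\gtrsim H$. Jensen's inequality for the
covariance operator of $X$ gives $\tr A_c^3\ge\tr A_0^3\gtrsim H^3T$. For
$H\le\frac58$ we have $s\asymp H\sqrt T$, and the claim follows.
\end{proof}

From here on $H$ is fixed. Let $n\ge1$ and consider a closed walk on
$\{0,\dots,n\}$ that visits every vertex and whose steps join distinct vertices.
Each step $e$ carries a function $h_e$, which is either $r$ or $t\mapsto e^{-t}$.
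Given gaps $y_1,\dots,y_n>0$, place vertex $i$ at $y_1+\dots+y_i$. Let $y_e$ be
the sum of the gaps crossed by $e$, and let $|y|$ be the sum of all the gaps.
Define
\begin{equation}\label{J}
 J(t)=\int_{|y|=t}\ \prod_eh_e(y_e)\dif y_1\cdots\mathrm{d}y_{n-1}.
\end{equation}
For $n=1$ this means $J(t)=\prod_eh_e(t)$.

\begin{lemma}\label{lem:walk}
If at most $m$ steps carry $r$, then there are polynomials $q_{k,j}$ such that
\[
 J(t)\sim\sum_{k=2}^m\sum_{j\ge0}t^{k(2H-1)-2-j}q_{k,j}(\log t).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} Substitute $y=ty'$ in \eqref{J} and use Lemma \ref{lem:cov}(b).
This gives $(t\partial_t)^lJ=O(t^{n-1})$ for every $l$. Let $\chi$ be smooth, equal
to $0$ on $[0,n]$ and to $1$ on $[n+1,\infty)$. The Mellin transform
\[
 \mathcal M(\zeta)=\int_0^\infty\chi(t)J(t)t^{-\zeta}\dif t
 =\int_{\R_+^n}\chi(|y|)\,|y|^{-\zeta}\prod_eh_e(y_e)\dif y
\]
is holomorphic for $\Re\zeta>n$. By integration by parts, it decays faster than any
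power on the line $\Re\zeta=n+1$.

\textbf{Step 2.} Fix $N$. For $t\ge1$ write $h_e(t)=t^{-\alpha_e}\psi_e(1/t)$ with
$\psi_e\in C^\infty[0,1]$. We take $\alpha_e=2-2H$ if $h_e=r$, and $\alpha_e=N+n+2$
if $h_e$ is the exponential. Split the support of $\chi(|y|)$ into finitely many
sectors. After renumbering the gaps, each has the form
\[
 y_1\ge\dots\ge y_p\ge1>y_{p+1},\dots,y_n,\qquad 1\le p\le n.
\]
Substitute $y_i=(x_i\cdots x_p)^{-1}$ for $i\le p$, and $y_i=x_i$ for $i>p$. The
sector becomes the cube $[0,1]^n$, and the Jacobian is $\prod_{i\le p}x_i^{-i-1}$.

We have $|y|=y_1u(x)$, where $u$ is a polynomial with values in $[1,n]$ on the
cube. Likewise, if the least index $i$ of a gap crossed by $e$ is at most $p$,
then $y_e=y_iu_e(x)$ with $u_e$ of the same kind. The remaining steps give bounded
factors that do not involve $x_1,\dots,x_p$. So the sector contributes
\[
 \int_{[0,1]^n}\prod_{i\le p}x_i^{\zeta-i-1+\alpha(i)}\;u(x)^{-\zeta}\,\Theta(x)\dif x.
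\]
Here $\alpha(i)$ is the sum of $\alpha_e$ over the steps that cross at least one of
the gaps $y_1,\dots,y_i$. The function $\Theta$ and each of its derivatives in
$x_1,\dots,x_p$ are bounded.

Repeated integration by parts in $x_1,\dots,x_p$ continues this integral
meromorphically to $\mathbb C$. Its poles lie among the points $i-\alpha(i)-j$ with
integers $j\ge0$. In each vertical strip it grows at most polynomially for
$|\Im\zeta|\ge1$.

\textbf{Step 3.} Consider a pole $\zeta=i-\alpha(i)-j$ with $\zeta\ge-N-1$. No
exponential step contributes to $\alpha(i)$, so $\alpha(i)=k(2-2H)$, where $k\le m$
is the number of contributing steps. The $i$ gaps cut the vertices into $i+1$
blocks, and the closed walk enters every block. Hence $k\ge i+1\ge2$, and
\[
 \zeta-1=k(2H-1)-2-j',\qquad j'=j+k-i-1\ge0.
\]
The function $\mathcal M$ has polynomial growth in every vertical strip and rapid
decay on one vertical line. By the Phragm\'en-Lindel\"of convexity theorem, it
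decays rapidly as $|\Im\zeta|\to\infty$, uniformly in $-N-1\le\Re\zeta\le n+1$. In
the inversion formula
\[
 \chi(t)J(t)=\frac1{2\pi i}\int_{\Re\zeta=n+1}\mathcal M(\zeta)\,t^{\zeta-1}\dif\zeta
\]
we may therefore move the contour to a pole-free line with $-N-1<\Re\zeta<-N$. The
residues have the stated form, and the remaining integral is $O(t^{-N-1})$. Since
$\mathcal M$ does not depend on $N$, neither do the residues.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:cum}]
The cumulant equals $2^{m-1}(m-1)!\tr A_c^m$. Let $\nu$ be Lebesgue measure on
$[0,T]$ plus a mass $\frac c2$ at $T$. Then
\[
 \tr A_c^m=\int K(t_1,t_2)K(t_2,t_3)\cdots K(t_m,t_1)\,
 \nu(\mathrm{d}t_1)\cdots\nu(\mathrm{d}t_m),
\]
where
\[
 K(t,u)=\E[X_tX_u]=r(t-u)-e^{-t}r(u)-r(t)e^{-u}+ae^{-t}e^{-u}.
\]
The first term of $K$ is a step from $t$ to $u$. Each other term is a pair of steps
through the point $0$, at most one of which carries $r$.

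Expand all the factors $K$ and $\nu$, and split each integral according to the
order of the free variables. A step from $T$ to $T$ only gives the factor $a$. So
$\tr A_c^m$ is a finite linear combination, with coefficients polynomial in $c$, of
the constant $1$ and of terms
\[
 \int_0^T(T-t)J(t)\dif t,\qquad \int_0^TJ(t)\dif t,\qquad J(T),
\]
with $J$ as in Lemma \ref{lem:walk}. The three types arise when the walk visits
none, one or both of the points $0$ and $T$. The coefficients of the first type do
not involve $c$. Integrating the expansion of $J$ once or twice gives the stated
form. The constants of integration produce $\mathsf a_mT+\mathsf b_m(c)$.

Let $m=2$. Since $4H-4<-1$, the terms of the second and third types contribute only
constants and powers $T^{4H-2-j}$ with $j\ge1$, up to logarithms. The terms of the
first type add up to $\tr A^2$. By \eqref{trA2} and Lemma \ref{lem:cov}(a),
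\[
 2\tr A^2=a^2\sigma^2T+\text{const}+\frac{2H^2(1-2H)}{3-4H}\,T^{4H-2}+O(T^{4H-4}).
\]
This identifies $\mathsf a_2$ and $p_{2,2,0}$.
\end{proof}

\end{document}
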